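# Reflective Gain Search Approaches the Optimal Decay Rate for Rapidly Varying Plants in Companion Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflective gain space search (RGS) stabilizes an uncertain time-varying plant in companion form by sweeping a bounded output gain. Its known stability theorem needs a common quadratic Lyapunov function, exact derivatives of the output, and a scan time that shrinks as the plant varies faster. We remove these requirements for that class of plants. More generally, consider multivariable plants in block companion form, with parameters in a known compact set and gains in a polytope. A modified search attains every positive decay rate below the best one that a scheduler, told the state and the current parameters, can guarantee against arbitrarily fast variation. It reads only a noisy output and has finite noise gain. Its scan time is of order $1/(1+\delta)$, where $\delta$ bounds the variation of the direction of the input matrix, and in general this order cannot be improved. When that direction is fixed, one controller handles all measurable parameter variations, and our criterion for exponential stabilizability is necessary and sufficient.

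## I. Introduction

An analog variable-gain element has a limited range and a limited speed. Saha, Pasumarthy and Khatavkar [1] designed such an element around a memristor and introduced RGS to drive it. The gain travels back and forth across its range and stops whenever a quadratic function of the state falls quickly enough. Their main theorem proves stability for single-input plants in companion form under two conditions. All frozen plants, each with its own gain, must share a quadratic Lyapunov function. The scan time must also lie below a bound inversely proportional to the rate of parameter variation.

Three lines of work bear on this problem.

**1) Switching and probing controllers.** Searching along a fixed route goes back to [2], [3], and candidates are rejected by a Lyapunov test in [4]. The supervisor of [5] handles time-varying plants if some candidate stabilizes each frozen plant and changes are slow or infrequent. Rapid variation is treated by periodic probing in [6], [7] and by oscillatory feedback in [8]. These last designs do not confine the gain to a prescribed set.

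**2) Stabilization by switching.** Minima of quadratic functions serve as control Lyapunov functions in [9]. Lu and Zhang [10] proved that such a function exists for every stabilizable switched linear system with known modes. Uncertain modes are treated with polyhedral functions in [11], and discrete-time decay rates against an adversary in [12]. These results use the state.

**3) The value of knowing the parameters.** Blanchini [13] showed, under convexity assumptions, that gain scheduling and robust state feedback stabilize the same systems. For finite-horizon games with exact state measurement, Kryazhimskii [14] and Serkov [15] showed that a controller with memory does as well as one that sees the disturbance, provided disturbances lie in an $L_2$-compact set.

**What is proved here.** Theorem 1 is an infinite-horizon result of the third kind, for a controller that sees only a noisy output and whose gain is limited in range and speed. For block companion plants it approaches the rate $\sigma^*$ of the best fully informed scheduler. If the input direction is fixed, as in [1], no causal law with the same gain range guarantees a rate above $\sigma^*$ against all measurable variations. The theorem covers families in which no plant is stabilized by any constant gain. Theorem 2 adds infrequent changes between such families, and also approaches the optimal rate for sufficiently slow drift. Theorem 3 keeps the controller and the quadratic hypothesis of [1], and shows that the scan time need not shrink with the rate of variation.

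Section II fixes the model and Section III the controller. The theorems are in Section IV. Section V gives examples and lower bounds.

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. The extreme eigenvalues of a symmetric matrix are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$.

The state $x$ has $N$ blocks of size $p$. Let $A_0$ have identity blocks just above the diagonal and zeros elsewhere, and let $C=[I\ 0\ \cdots\ 0]$. The loop is

$$\dot x=A(t)x+B(t)u+w,\qquad y=Cx+v,\qquad u=-K(t)y. \tag{1}$$

*Assumptions:*

1. The path $\theta(t)=(A(t),B(t))$ is measurable and lies in a known compact set $\mathcal L$. For each $(A,B)\in\mathcal L$, both $A-A_0$ and $B$ vanish outside their last $p$ rows.
2. The gain lies in $\mathcal K=\mathrm{Conv}\{K_1,\dots,K_q\}$.
3. The signals $w,v$ are measurable, and $\|w(t)\|+\|v(t)\|\le d$ for an unknown $d$.

For $N=1$ this is state feedback with arbitrary $A$ and $B$. Write $F(\theta,K)=A-BKC$, and fix $\Lambda\ge1$ that bounds $\|F\|$ and $\|K\|$ on $\mathcal L\times\mathcal K$. Then $\dot x=Fx+\tilde w$, where $\tilde w=w-BKv$ satisfies $\|\tilde w\|\le c_wd$ for a constant $c_w$.

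*Definition 1:* A path belongs to $\mathcal U(\delta)$ if $B(t)=\beta(t)D(t)$, where $0\le\beta(t)\le1$ and the total variation of $D$ on every interval of length one is at most $\delta$.

No regularity beyond measurability is asked of $A$ or $\beta$, and $D$ may jump. We say that $\mathcal L$ has a *fixed input direction* if all its matrices $B$ are nonnegative multiples of one matrix. In that case every measurable path is in $\mathcal U(0)$.

*Definition 2:* Let $w=v=0$. A *scheduler* assigns a measurable gain $K(\cdot)$ in $\mathcal K$ to each initial state and path, so that $K$ on $[0,t)$ depends only on $x(0)$ and on $\theta$ on $[0,t)$. An *$h$-step path* is constant on each interval $[kh,(k+1)h)$. The *informed rate* $\sigma^*=\sigma^*(\mathcal L)$ is the supremum of those $\sigma>0$ for which there is an $M$ with this property: for every $h>0$, some scheduler achieves

$$\|x(t)\|\le Me^{-\sigma t}\|x(0)\|,\qquad t\ge0, \tag{2}$$

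for all initial states and all $h$-step paths. If there is no such $\sigma$, put $\sigma^*=0$.

A scheduler thus knows the state and the current plant, and its gain may jump.

**The theorem of [1].** There the input and output are scalar, $\mathcal K=[k_m,k_M]$ with $0<k_m<k_M$, and $w=v=0$. The last entry $b$ of $B$ is nonzero with constant sign, so the input direction is fixed. It is assumed that $\|\dot A\|\le\delta_A$ and $\|\dot B\|\le\delta_B$. For $P\succ0$ let $Q(\theta,K)=F^TP+PF$, and let $\lambda_+=\max\{0,\max_{\mathcal L\times\mathcal K}\lambda_M(Q)\}$. Theorem 1 of [1] asserts that RGS, with scan time $T$ and hysteresis ratio $\gamma$, is stable under two conditions.

**[C1]** There is $s>0$ such that each $\theta\in\mathcal L$ has a gain $K_\theta\in\mathcal K$ with $Q(\theta,K_\theta)\preceq-sI$.

**[C2]** $8\delta_S\lambda_+T<\lambda_m(P)\alpha^2(1-\gamma^2)$, where $\alpha=s/\lambda_M(P)$ and $\delta_S=\delta_A+\delta_Bk_M$.

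## III. Gain Control Framework

The controller stores matrices $P_1,\dots,P_J\succ0$ and positive numbers $\varepsilon,\tau,\lambda,T$. Put $E_j(x)=x^TP_jx$ and $E=\min_jE_j$.

### A. Filter

Differentiation of the output is replaced by a standard high-gain observer [16]:

$$\dot{\hat x}=A_0\hat x+G_\varepsilon(y-C\hat x).$$

The $i$th block of $G_\varepsilon$ is $\binom Ni\varepsilon^{-i}I$. Let $\tilde x=x-\hat x$.

**Lemma 1.** There is a constant $c$ such that, for $\varepsilon\le1/(4\Lambda)$, every path and every gain signal in $\mathcal K$,

$$\|\tilde x(t)\|\le c\,\varepsilon^{1-N}e^{-t/(2\varepsilon)}\|\tilde x(0)\|+c\,\varepsilon\|x(t)\|+c_\varepsilon d,$$

where only the constant $c_\varepsilon$ depends on $\varepsilon$.

*Proof:* Scale the blocks by $\eta_i=\varepsilon^{i-N}\tilde x_i$, so that $\|\tilde x\|\le\|\eta\|\le\varepsilon^{1-N}\|\tilde x\|$. Only the last block of $(F-A_0)x$ is nonzero, and that block is not rescaled. Hence

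$$\dot\eta=\varepsilon^{-1}(A_0-G_1C)\eta+(F-A_0)x+f,\qquad\|f\|\le c'_\varepsilon d.$$

All eigenvalues of $A_0-G_1C$ equal $-1$, so its exponential is bounded by a constant times $e^{-t/2}$. For $r\le t$, Gronwall's inequality in reverse time gives $\|x(r)\|\le e^{\Lambda(t-r)}(\|x(t)\|+c_wd)$. Insert this into the variation of constants formula, and use $\|F-A_0\|\le2\Lambda$ and $\int_0^\infty e^{(\Lambda-1/(2\varepsilon))r}dr\le4\varepsilon$. ∎

### B. Selector

A clock ticks at $t_k=k\tau$. At each tick the controller picks the least index $j$ that minimizes $E_j(\hat x(t_k))$. It keeps this index on the *window* $[t_k,t_{k+1})$.

### C. Search

The controller starts in Rest Mode at $K_1$ and alternates between two modes.

**Rest Mode.** The gain stays at a vertex $K_i$. Let $t^\circ$ be the later of the start of this rest and the latest tick. The rest ends at the first time $t$ with

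$$E_j(\hat x(t))\ge e^{2T-2\lambda(t-t^\circ)}E_j(\hat x(t^\circ)). \tag{3}$$

**Scan Mode.** The gain moves at constant speed from $K_i$ to $K_{i+1}$ in time $T$, with indices taken modulo $q$. Ticks do not interrupt a scan.

Since every scan lasts $T$, the closed loop has a unique solution for all time. Also $\|\dot K\|\le\max_i\|K_{i+1}-K_i\|/T$. A scalar gain reflects between $k_m$ and $k_M$ as in [1], but rests only at the ends. We call this controller *vertex RGS*. The use of extreme gains comes from variable structure and min-max control [17], [18].

## IV. Control Strategy

### A. A Criterion for the Informed Rate

We call $P_1,\dots,P_J\succ0$ a *certificate of rate $\sigma_1$* if the following holds.

**[C1′]** For every $x$, every $j$ with $E_j(x)=E(x)$, and every $\theta\in\mathcal L$,

$$\min_{1\le i\le q}x^TP_jF(\theta,K_i)x\le-\sigma_1E_j(x).$$

Because $F$ is affine in $K$, condition [C1] gives a certificate with $J=1$ and $\sigma_1=\alpha/2$.

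**Lemma 2.** If $0<\sigma_1<\sigma^*$, there is a certificate of rate $\sigma_1$.

The proof is in the Appendix.

### B. Arbitrarily Fast Variation

Fix a certificate of rate $\sigma_1$ and a number $0<\sigma<\sigma_1$. Put $V_j=\frac12\ln E_j$ and $V=\min_jV_j$. Choose $\ell\ge1$ that bounds the gradients of $V_j(x)$ and of $\nabla V_j(x)^TF(\theta,K)x$ on $\frac12\le\|x\|\le\frac32$, for all $j,\theta,K$. Set

$$\lambda=\frac{\sigma_1+\sigma}2,\quad \kappa=\frac{\sigma_1-\sigma}2,\quad \rho=\frac{\kappa}{8\ell\Lambda},\quad \tau=\min\Big\{\rho,\frac1{6\Lambda}\Big\}.$$

The condition on the scan time is

**[C2′]** $\displaystyle T\le\frac{\kappa\tau}{R\,(2\ell\Lambda+\lambda+3)}$, where $R=1+q(1+\delta/\rho)$.

Fix $0<\mu\le\min\{\Lambda\tau,T/(4\ell)\}$. Call window $k$ *clean* if $x(t_k)\ne0$ and both $\|\tilde x\|$ and $\|\tilde w\|$ are at most $\mu\|x(t_k)\|$ on $[t_k,t_{k+1}]$.

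**Lemma 3.** Assume [C1′] and [C2′], and let the path be in $\mathcal U(\delta)$. On a clean window, whatever the mode and gain at its start,

$$V(x(t_{k+1}))\le V(x(t_k))-\sigma\tau.$$

*Proof:* By homogeneity take $\|x(t_k)\|=1$. Let $z=\hat x(t_k)$ and let $j$ be the selected index. On the window,

$$\|x(t)-x(t_k)\|\le(\Lambda+\mu)\tau e^{\Lambda\tau}\le2\Lambda\tau.$$

Thus $x(t)$ and $\hat x(t)$ stay in the ball of radius $\frac12$ about $x(t_k)$, and $\|x(t)-z\|\le3\Lambda\tau$. It follows that

$$|V_j(\hat x(t))-V_j(x(t))|\le\ell\mu\le T/4, \tag{4}$$

and the same holds for $V$. Since $3\ell\Lambda\tau+\ell\mu\le\kappa/2$, we also have, almost everywhere,

$$\tfrac{d}{dt}V_j(x)\le2\ell\Lambda,\qquad \tfrac{d}{dt}V_j(x)\le\nabla V_j(z)^TF(\theta(t),K(t))z+\tfrac\kappa2. \tag{5}$$

We first count the rests. Split the window according to the integer part of $\mathrm{Var}_{[t_k,t]}(D)/\rho$. This gives at most $1+\delta/\rho$ intervals, on each of which any two values of $D$ differ by at most $\rho$. Take one such interval $\mathcal I$ and a time $t'\in\mathcal I$. Define

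$$f_i(X)=\nabla V_j(z)^TXK_iCz,$$

and let $i^*$ maximize $f_i(D(t'))$. Each $f_i$ is linear with norm at most $2\ell\Lambda$. So for $t\in\mathcal I$,

$$f_{i^*}(D(t))\ge\max_if_i(D(t))-4\ell\Lambda\rho=\max_if_i(D(t))-\kappa/2.$$

Multiplying by $\beta(t)\in[0,1]$ shows that the same inequality holds with $B(t)$ in place of $D(t)$. The term containing $A(t)$ does not depend on the gain. Hence [C1′], applied at $z$, gives

$$\nabla V_j(z)^TF(\theta(t),K_{i^*})z\le-\sigma_1+\kappa/2,\qquad t\in\mathcal I.$$

By (5), $V_j(x(t))+\lambda t$ does not increase while $t\in\mathcal I$ and the gain rests at $K_{i^*}$. By (4), $V_j(\hat x(t))+\lambda t$ then rises by at most $T/2$, whereas (3) requires a rise of $T$. So a rest at $K_{i^*}$ that begins in $\mathcal I$ cannot end in $\mathcal I$. The vertices are visited cyclically, so at most $q$ rests begin in $\mathcal I$. The window therefore meets at most $R$ rests and at most $R$ scans.

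Now add up the changes of $V_j(x(t))+\lambda t$ within the window. By (5), each scan contributes at most $(2\ell\Lambda+\lambda)T$. By (3) and (4), each rest contributes at most $2T$. Finally, $V\le V_j$, while $V_j(z)=V(z)$ and (4) give $V_j(x(t_k))\le V(x(t_k))+T$. Therefore

$$V(x(t_{k+1}))-V(x(t_k))\le-\lambda\tau+R(2\ell\Lambda+\lambda+3)T\le-(\lambda-\kappa)\tau=-\sigma\tau.\qquad∎$$

**Lemma 4.** Suppose there is $\chi\ge1$, independent of $\varepsilon$, such that

$$\|x(t_l)\|\le\chi e^{-\sigma(t_l-t_k)}\|x(t_k)\|$$

whenever windows $k,\dots,l-1$ are all clean. Then for each sufficiently small $\varepsilon$ there is $\Gamma$ such that

$$\|x(t)\|\le Me^{-\sigma t}\big(\|x(0)\|+\|\tilde x(0)\|\big)+\Gamma d,\qquad t\ge0, \tag{6}$$

with $M=4\chi e^{2\sigma\tau}$. Neither $\varepsilon$ nor $\Gamma$ depends on the path, the initial state or $d$.

*Proof:* On any window,

$$\|x(t)\|\le2(\|x(t_k)\|+c_wd),\qquad t_k\le t\le t_{k+1}. \tag{7}$$

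Take $\varepsilon\le1/(4\Lambda)$ so small that $2c\varepsilon\le\mu/2$ and $c\varepsilon^{1-N}e^{-t/(2\varepsilon)}\le\frac\mu2e^{-\sigma t}$ for all $t\ge\tau$. On window $k\ge1$, Lemma 1 and (7) give

$$\|\tilde x(t)\|\le\tfrac\mu2\big(e^{-\sigma t_k}\|\tilde x(0)\|+\|x(t_k)\|\big)+(c_\varepsilon+\mu c_w)d.$$

So there is $\Gamma_1$ such that this window is clean if $\|x(t_k)\|>e^{-\sigma t_k}\|\tilde x(0)\|+\Gamma_1d$. Consequently, if $k=0$ or window $k$ is not clean,

$$\|x(t_k)\|\le e^{-\sigma t_k}(\|x(0)\|+\|\tilde x(0)\|)+\Gamma_1d. \tag{8}$$

Let $t$ lie in window $l$, and let $k\le l$ be the last index of this kind. If $k=l$, then (7) and (8) give (6). Otherwise start from (8), and apply (7) to window $k$, the hypothesis to windows $k+1,\dots,l-1$, and (7) to window $l$. This gives (6), because $t_k+(t_l-t_{k+1})\ge t-2\tau$. ∎

**Theorem 1.** Let Assumptions 1–3 hold.

1. For each $0<\sigma<\sigma^*$ there are $P_1,\dots,P_J,\tau,\lambda$ and constants $c_0,M>0$ with the following property. For every $\delta\ge0$ and every
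$$0<T\le\frac{c_0}{1+\delta}$$
there are $\varepsilon$ and $\Gamma$ such that vertex RGS achieves (6) for all paths in $\mathcal U(\delta)$, all initial states and all $d$.
2. Conversely, fix $\sigma>0$ and $M$. If for every $\delta$ some scheduler achieves (2) on $\mathcal U(\delta)$, then $\sigma\le\sigma^*$.
3. $\sigma^*$ is the supremum of the positive rates that have a certificate, and is zero if there are none.
4. Suppose $\mathcal L$ has a fixed input direction. Then some scheduler achieves (2) on all measurable paths, for some $M$ and $\sigma>0$, if and only if a certificate of positive rate exists. For each $0<\sigma<\sigma^*$, one vertex RGS controller achieves (6) on all measurable paths. No scheduler guarantees a rate above $\sigma^*$ on these paths.

*Proof:* For 1), pick $\sigma_1\in(\sigma,\sigma^*)$ and take a certificate from Lemma 2. Since $R\le(1+q+q/\rho)(1+\delta)$, a suitable $c_0$ ensures [C2′]. Lemma 3 then gives the hypothesis of Lemma 4 with

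$$\chi^2=\max_j\lambda_M(P_j)/\min_j\lambda_m(P_j).$$

Neither $\chi$ nor $\tau$ depends on $\delta$ or $T$, so neither does $M$.

For 2), take $\beta=1$. All $h$-step paths lie in $\mathcal U(\delta)$ with $\delta=2(1+1/h)\max_{\mathcal L}\|B\|$, and Definition 2 applies.

For 3), Lemma 2 gives one inequality. For the other, note that the proof of 1) works for any certificate of rate $\sigma_1$ and any $0<\sigma<\sigma_1$. With $d=0$ and $\hat x(0)=0$, vertex RGS is a scheduler that achieves (2) with constant $2M$. So 2) gives $\sigma\le\sigma^*$.

Part 4) follows from 1)–3), since every measurable path is then in $\mathcal U(0)$. ∎

*Remark 1:* Under the hypotheses of [1], $\sigma^*\ge\alpha/2$ and part 4) applies. So every rate below $\alpha/2$ is attained with no bounds $\delta_A,\delta_B$, no continuity of the parameters and no differentiation. Sensitivity to noise and the multivariable extension were both left open in [1].

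*Remark 2:* With a fixed input direction, $A$ and $B$ may also be Borel functions of $(t,x)$ with values in $\mathcal L$. Along any solution they form a measurable path, so that solution satisfies (6).

### C. Fast Variation Combined with Slow Changes

A large set $\mathcal L$ may have $\sigma^*=0$ although each of several subsets has a positive informed rate. An outer search of the usual supervisory type [3], [5] handles this case.

**Theorem 2.** Let Assumptions 1–3 hold. Let $\mathcal L_1,\dots,\mathcal L_r$ be compact subsets of $\mathcal L$, and let $0<\sigma<\min_\nu\sigma^*(\mathcal L_\nu)$. There are $c_0,M,\tau_D>0$ with the following property. For every $\delta\ge0$ and $0<T\le c_0/(1+\delta)$, vertex RGS with one added test achieves (6), for some $\Gamma$, on all paths in $\mathcal U(\delta)$ that have dwell time $\tau_D$. This means that $[0,\infty)$ splits into intervals of length at least $\tau_D$, on each of which the path stays in one $\mathcal L_\nu$.

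*Proof:* Pick $\zeta>0$ with $\sigma+4\zeta<\min_\nu\sigma^*(\mathcal L_\nu)$. For each $\nu$ take a certificate of rate $\sigma+4\zeta$ for $\mathcal L_\nu$, with functions $E^\nu$ and $V^\nu$. Choose the constants of Section IV-B for the target rate $\sigma+3\zeta$, using one $\ell$ for all certificates and all of $\mathcal L$. Reduce $\mu$ so that $2\ell\mu\le\zeta\tau$.

The controller holds a label $\nu$ and uses that certificate during a window. At the end of the window it tests whether

$$E^\nu(\hat x(t_{k+1}))\le e^{-2(\sigma+2\zeta)\tau}E^\nu(\hat x(t_k)).$$

If the test fails, it advances $\nu$ cyclically before selecting $j$.

Estimate (4) holds on every clean window, whatever the label. This gives three facts about a clean window.

- If the path stays in $\mathcal L_\nu$, the test succeeds, by Lemma 3.
- If the test succeeds, $V^\nu(x)$ falls by at least $(\sigma+\zeta)\tau$.
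- If it fails, $V^\nu(x)+(\sigma+\zeta)t$ rises by at most a constant $c_1>0$, including the effect of the new label. This holds because $\|x(t_{k+1})\|\le\frac32\|x(t_k)\|$, so $c_1$ does not depend on $\delta$, $T$ or $\varepsilon$.

A run of consecutive clean windows of total length $t$ meets at most $2+t/\tau_D$ dwell intervals. Consider the windows of the run that begin in one dwell interval. All but the last lie inside it. At most $r-1$ of those fail, since a correct label is kept once it is reached. So the run contains at most $r(2+t/\tau_D)$ failures.

Take $\tau_D=rc_1/\zeta$. Over the run, $V^\nu(x)$ with the current label increases by at most $2rc_1-\sigma t$. Lemma 4 completes the proof. ∎

**Corollary 1.** Let $\sigma_{\rm fr}=\inf_{\theta\in\mathcal L}\sigma^*(\{\theta\})$. For each $0<\sigma<\sigma_{\rm fr}$ there is $\delta_0>0$ such that one such controller achieves (6) on all paths with Lipschitz constant at most $\delta_0$. No scheduler guarantees a rate above $\sigma_{\rm fr}$ on these paths.

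*Proof:* Each $\theta$ has a certificate of rate above $\sigma$. By continuity it remains a certificate of rate above $\sigma$ on a small closed ball about $\theta$ in $\mathcal L$. By Theorem 1, that ball has informed rate above $\sigma$. Finitely many concentric open balls of half the radius cover $\mathcal L$. Apply Theorem 2 to the corresponding full balls, with $\delta=1$. For small $\delta_0$, every path is in $\mathcal U(1)$ and stays in one full ball during any interval of length $\tau_D$. The last claim holds because constant paths are admitted. ∎

### D. The Original RGS Law

Return to the scalar setting of [1], with $x$ known exactly and $E=x^TPx$. In Scan Mode the gain moves at speed $(k_M-k_m)/T$, reversing only at the ends, until $\dot E\le-\alpha E$. In Rest Mode it is held until $\dot E\ge-\gamma\alpha E$. Define

$$g(x)=\operatorname{sgn}(b)\,\frac{x_1(Px)_N}{x^TPx},\qquad 
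\delta_*=(k_M-k_m)\max_{\mathcal L}|b|\ \max_{\|x\|=1,\,\theta,\,K}|\nabla g(x)^TF(\theta,K)x|.$$

The number $\delta_*$ depends only on $\mathcal L$, $\mathcal K$ and $P$.

**Theorem 3.** In the scalar, noise-free setting of [1], assume [C1] and $0<\gamma<1$. Let the path be continuous, and put $\delta_S=\infty$ if it obeys no rate bound. If [C2] holds with $\delta_S$ replaced by $\bar\delta=\min\{\delta_S,\delta_*\}$, then the original RGS law is exponentially stable, uniformly over such paths.

*Proof:* If $\bar\delta=0$, replace it by a positive number for which [C2] still holds. Let $x(0)\ne0$. The function $\psi=\dot E/E$ is continuous, so the hysteresis allows only finitely many switches in bounded time. Put $\tau_r=\alpha(1-\gamma)/(2\bar\delta)$.

Call $t$ a *capture* if, with the gain held at $K(t)$,

$$\psi(t+t')\le-\alpha+2\bar\delta t'\qquad(0\le t'\le\tau_r).$$

From a capture the controller rests for at least $\tau_r$. During that time $\ln E$ falls by at least $\Delta=\alpha^2(1-\gamma^2)/(4\bar\delta)$. We claim that a capture occurs in every *sweep*, meaning a closed time interval in which $K$ goes from one end of $\mathcal K$ to the other.

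*Case $\delta_*\le\bar\delta$.* By [C1],

$$\psi\le-\alpha-2|b|(K-K_\theta)g(x). \tag{9}$$

Either $g\ge0$ at the end of the sweep where $K=k_M$, or $g\le0$ at the end where $K=k_m$, or $g$ vanishes in between. In each case there is a time $t$ with $(K(t)-K')g(x(t))\ge0$ for all $K'\in\mathcal K$. Since $g$ is homogeneous of degree zero, the definition of $\delta_*$ gives

$$|b|(K(t)-K')g(x(t+t'))\ge-\delta_*t'$$

for all $K'\in\mathcal K$ and all admissible $b$. By (9), $t$ is a capture.

*Case $\delta_S\le\bar\delta$.* The set $\mathcal K(t)=\{K\in\mathcal K:Q(\theta(t),K)\preceq-sI\}$ is a nonempty interval, and it has a closed graph. Consider the times when $K(t)\le\max\mathcal K(t)$ and the times when $K(t)\ge\min\mathcal K(t)$. These two sets are closed, they cover the sweep, and each contains one of its ends. So they intersect, and $K(t)\in\mathcal K(t)$ at some time $t$. With the gain held,

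$$Q(\theta(t+t'),K(t))\preceq-\lambda_M(P)(\alpha-2\bar\delta t')I.$$

Since $\alpha-2\bar\delta t'>0$ for $t'\le\tau_r$, this $t$ is a capture.

Any time interval containing $2T$ of scanning contains a sweep. We may therefore split time into cycles, each containing at most $2T$ of scanning and ending $\tau_r$ after a capture. There may be one last, unfinished cycle with at most $2T$ of scanning.

During scans $\psi\le\Omega:=\lambda_+/\lambda_m(P)$, and during rests $\psi\le-\gamma\alpha$. The hypothesis says that $\Delta>2T\Omega$. Put

$$\omega=\min\Big\{\gamma\alpha,\ \frac{\Delta-2T\Omega}{2T+\tau_r}\Big\}>0.$$

Over a complete cycle, $\ln E+\omega t$ does not increase. Over part of a cycle it increases by at most $2T(\Omega+\omega)$. Hence $E(t)\le e^{2T(\Omega+\omega)}e^{-\omega t}E(0)$. ∎

*Remark 3:* The proof in [1] uses $Q\preceq-sI$ at the start of every rest. The switching test gives only a scalar inequality at the current state, so some rests may be short. Counting captures instead of rests closes this gap with the same constant.

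## V. Examples

*Example 1:* Consider the negatively damped plant

$$\ddot x_1=a(t)x_1+\tfrac12\dot x_1+b(t)u,\qquad a\in[0,1],\quad b\in[1,2],\quad K\in[\tfrac12,11].$$

**Step 1** (Constant gains fail): Every closed-loop matrix has trace $\frac12$. So no constant gain stabilizes any frozen plant, and [C1] fails for every $P$.

**Step 2** (Bound $\sigma^*$): A scheduler can give $bK-a$ any value in $[1,10]$. With $x_1=e^{t/4}z$, the loop becomes $\ddot z=-(bK-a-\frac1{16})z$. Use the classical two-stiffness rule [17]: make the bracket $9$ while $|z|$ increases and $1$ while $|z|$ decreases. Each half turn takes time $2\pi/3$ and divides the amplitude of $z$ by $3$. Thus

$$\sigma^*\ge\frac{3\ln3}{2\pi}-\frac14>0.27.$$

**Step 3** (Apply Theorem 1): One vertex RGS controller, reading only $x_1+v$, achieves (6) with $\sigma=0.27$ for all measurable $a$ and $b$.

**Step 4** (A bound on $T$ is needed even for $\delta=0$): Take $a=0$, $b=1$ and $d=0$. Let $S=\dot x_1^2-\frac12x_1\dot x_1+Kx_1^2$. This form is positive definite, $S\ge\frac7{16}x_1^2$, and $\dot S=\frac12S+\dot Kx_1^2$. If $T\ge48$ and $|\dot K|\le10.5/T$, then $\dot S\ge0$. No gain this slow can stabilize the plant.

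*Example 2:* Let $\dot x=x+B(t)u$, with a scalar state, two inputs, $\|B\|=2$ and $\mathcal K=[-1,1]^2$. Then $P_1=1$ is a certificate of rate $1$. Listing the vertices around the square gives $\|\dot K\|\le2/T$.

For $\delta>0$, the path $B(t)=2[\cos(\delta t/2)\ \ \sin(\delta t/2)]$ is in $\mathcal U(\delta)$ and has a primitive of norm $4/\delta$. For any gain with $\|\dot K\|\le2/T$, integration by parts gives

$$\ln\frac{|x(t)|}{|x(0)|}=t-\int_0^tBK\,dt'\ge\Big(1-\frac8{\delta T}\Big)t-\frac{8\sqrt2}\delta.$$

So if $T>8/\delta$, every such gain fails, even one chosen with knowledge of the whole path. Together with Step 4, this shows that the order $1/(1+\delta)$ in Theorem 1 cannot be improved in general.

## VI. Discussion

For block companion plants with a fixed input direction and arbitrarily fast variation, a reflecting gain driven by the noisy output has the same supremal decay rate as a scheduler that knows the state and the parameters. For varying directions, the variation enters the scan time only through $\delta$.

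Three limits remain. First, the number $J$ may be large, and we give no efficient method for finding a certificate. Second, the noise gain $\Gamma$ is finite but may grow as $T$ decreases or as $\sigma$ approaches $\sigma^*$. Third, optimality is proved for arbitrarily fast variation and in the limit of slow drift. For a given finite bound on $\dot\theta$, Theorems 1 and 2 still give guarantees, but they do not determine the best rate.

## Appendix: Proof of Lemma 2

We compare the state with trajectories of an informed scheduler. This idea comes from control with a guide [19], and the quadratic penalty from the regularization in [20]. For a single known plant, the lemma is a counterpart of the converse theorem in [10].

Choose $\sigma_1<\bar\sigma<\sigma'$ and $M\ge1$ such that $\sigma'$ and $M$ have the property in Definition 2. Choose $H>0$ with $4M^2e^{-2(\sigma'-\bar\sigma)H}\le1$, and put $L=4e^{2(\Lambda+\bar\sigma)(H+1)}$. Let $\mathcal R_\theta(t)$ be the set of transition matrices over time $t$ of $\dot x=F(\theta,K(\cdot))x$, with $\theta$ constant and $K(\cdot)$ measurable in $\mathcal K$.

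**Step 1** (A function for each step size): Fix $h\in(0,1]$ and its scheduler. A *record* is a pair $(t,z)$ in which $t\le H+1$ is a nonnegative multiple of $h$, and $z$ is the state at time $t$ produced by the scheduler from some unit initial state and some $h$-step path. Define

$$Q_{t,z}(x)=e^{-2\bar\sigma t}\min_{r\in\mathbb R}\big[r^2+Le^{-2\Lambda t}\|x-rz\|^2\big].$$

This is a quadratic form in $x$, and $r=0$ shows that $Q_{t,z}(x)\le L\|x\|^2$. For every $r$,

$$\|x\|^2\le2M^2e^{-2\sigma't}r^2+2\|x-rz\|^2.$$

Since $Le^{-2(\Lambda+\bar\sigma)t}\ge4$, this gives

$$\|x\|^2\le\max\big\{2M^2e^{-2(\sigma'-\bar\sigma)t},\tfrac12\big\}\,Q_{t,z}(x). \tag{10}$$

Let $W_h$ be the infimum of $Q_{t,z}$ over all records. From (10) and the record $(0,x/\|x\|)$,

$$\|x\|^2/(2M^2)\le W_h(x)\le\|x\|^2.$$

Records with $t\ge H$ have $Q_{t,z}(x)\ge2\|x\|^2$ by (10), so they do not affect the infimum.

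Take a record with $t<H$ and any $\theta\in\mathcal L$. Continue its path by $\theta$ from time $t$ on. By causality the state at time $t$ is still $z$. On $[t,t+h)$ the scheduler produces some $\Phi\in\mathcal R_\theta(h)$, and $(t+h,\Phi z)$ is a record. Since $\|\Phi\|\le e^{\Lambda h}$,

$$Q_{t+h,\Phi z}(\Phi x)\le e^{-2\bar\sigma h}Q_{t,z}(x)\qquad\text{for all }x.$$

Taking infima and iterating, we obtain, for every positive multiple $t$ of $h$,

$$\inf_{\Phi\in\mathcal R_\theta(t)}W_h(\Phi x)\le e^{-2\bar\sigma t}W_h(x). \tag{11}$$

**Step 2** (Passing to the limit): The functions $W_h$ are homogeneous of degree two and $2L$-Lipschitz on the unit ball. Along a subsequence of $h=2^{-i}$ they converge locally uniformly to a function $W$. It satisfies the same bounds, and it satisfies (11) for every dyadic $t>0$.

Fix a unit vector $x$. For each $h$ choose a record with $Q_{t,z}(x)\le W_h(x)+h$, and let $P_x$ be a limit point of the matrices of these forms. Then

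$$\tfrac1{2M^2}I\preceq P_x\preceq LI,\qquad \xi^TP_x\xi\ge W(\xi)\ \text{ for all }\xi,\qquad x^TP_xx=W(x).$$

By Rademacher's theorem and homogeneity, $W$ is differentiable at a dense set of points of the unit sphere. At such a point $x$, the function $\xi^TP_x\xi-W(\xi)$ has a minimum, so $\nabla W(x)=2P_xx$.

Uniformly over $\Phi\in\mathcal R_\theta(t)$ we have $\Phi x=x+tF(\theta,\bar K)x+O(t^2)$, where $\bar K\in\mathcal K$ is the mean gain. Let $t\to0$ in (11) for $W$. An affine function on $\mathcal K$ is minimized at a vertex, so

$$\min_ix^TP_xF(\theta,K_i)x\le-\bar\sigma W(x)\qquad\text{for all }\theta\in\mathcal L. \tag{12}$$

**Step 3** (Finitely many forms): For $\zeta>0$, choose a finite $\zeta$-net $\xi_1,\dots,\xi_J$ of the unit sphere consisting of such points. Set

$$P_j=P_{\xi_j}+I-\xi_j\xi_j^T.$$

Then $0\prec P_j\preceq(L+1)I$ and $P_j\xi_j=P_{\xi_j}\xi_j$. For a unit vector $x$, the nearest net point shows that $E(x)\le W(x)+(4L+2)\zeta$. On the other hand, $E_j(x)\ge W(x)+1-(x^T\xi_j)^2$ for every $j$.

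Suppose $E_j(x)=E(x)$. Replacing $x$ by $-x$ if necessary, assume $x^T\xi_j\ge0$. Then

$$\|x-\xi_j\|^2\le2\big(1-(x^T\xi_j)^2\big)\le(8L+4)\zeta.$$

Given $\theta$, choose $i$ by (12) at $\xi_j$. The function $\xi\mapsto\xi^TP_j(F(\theta,K_i)+\sigma_1I)\xi$ is at most $-(\bar\sigma-\sigma_1)/(2M^2)$ at $\xi_j$. Its Lipschitz constant on the unit ball is at most $2(L+1)(\Lambda+\sigma_1)$. Neither bound depends on $\zeta$, $j$ or $\theta$. So for small $\zeta$ the function is nonpositive at $x$. By homogeneity, this is [C1′]. ∎
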